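\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathbb{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\WP}{\mathsf{W[P]}}
\newcommand{\WSAT}{\mathsf{W[SAT]}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\PTIME}{\mathsf{PTIME}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\start}{\mathit{start}}
\newcommand{\accept}{\mathit{accept}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Model-checking Stopwatch Automata:\\ a Short Proof of Parameterized Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the lower bound of M\"uller and Joosten for model-checking bounded discrete time stopwatch automata whose guards are Boolean circuits. The proof starts from the definition of the W-hierarchy, needs only the weaker assumption $\FPT\neq\WP$, and uses a one-letter alphabet. Assuming $\FPT\neq\WSAT$, a variation gives the bound for two letters and guards made of few comparisons.
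\end{abstract}

\section{Stopwatch automata and algorithmic law}

The European Regulation 561 \cite{reg} limits how long a truck driver may drive and work before resting. Whether a driver complied is a property of a long word that lists one activity per minute. M\"uller and Joosten \cite{mj} formalize the regulation by a \emph{stopwatch automaton}, a finite automaton equipped with bounded timers that can be paused. To apply the law is then to decide whether the automaton accepts the word.

\subsection{The computational problem}\label{sec:problem}

Write $\|\A\|$ for the size of a stopwatch automaton $\A$, $c_\A$ for its number of stopwatches, and $t_\A$ for the largest value that one of them can hold. The model-checker of \cite{mj} inspects all combinations of stopwatch values, and there can be $(t_\A+1)^{c_\A}$ of these. A law typically needs few stopwatches but mentions long durations. One would therefore like to remove $c_\A$ from the exponent of $t_\A$.

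A related question is whether the following problem is \emph{fixed-parameter tractable (fpt)}, that is, decidable in time $f(\kappa)\cdot N^{O(1)}$ for some computable $f$, where $\kappa$ is the parameter and $N$ the input size.

\medskip
\fbox{\begin{tabular}{ll}
$p$-\textsc{SWA}&\\
\emph{Input:}& a stopwatch automaton $\A$ and a word $w$.\\
\emph{Parameter:}& the total number of states, letters, stopwatches\\
& and transitions of $\A$.\\
\emph{Problem:}& does $\A$ accept $w$?
\end{tabular}}
\medskip

\noindent The lower bound of \cite{mj} answers both questions in the negative, unless the whole W-hierarchy is fixed-parameter tractable.

\subsection{Contribution and outline}

We prove this lower bound by a single observation. An automaton that stops $k$ stopwatches one after the other, while it reads $a^n$, thereby chooses $k$ numbers up to $n$. One guard can then test whether these numbers form a solution of a weighted satisfiability problem. The W-hierarchy is defined by such problems, so no further hardness result is needed.

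Section~\ref{sec:survey} discusses earlier work and states the results, and Section~\ref{sec:swa} recalls the automata. The complete proof is in Section~\ref{sec:main}. The remaining sections are supplements: Section~\ref{sec:small} treats automata with small guards, and Section~\ref{sec:disc} discusses the upper bound and the role of $t_\A$.

\section{The lower bound and various hard problems}\label{sec:survey}

\subsection{The lower bound and common subsequences}

The theorem in question reads as follows.

\begin{theorem}[{\cite[Theorems 4 and 28]{mj}}]\label{thm:mj}
Assume that some class of the W-hierarchy is not contained in $\FPT$. Then:
\begin{enumerate}\itemsep=0pt
\item[(a)] For no computable $f:\N\to\N$ can one decide whether a given stopwatch automaton $\A$ accepts a given word $w$ in time
$$\big(\|\A\|\cdot f(c_\A)\cdot t_\A\cdot|w|\big)^{O(1)}.$$
\item[(b)] $p$-\textsc{SWA} is not fixed-parameter tractable.
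\end{enumerate}
\end{theorem}

The proof in \cite[Section 6.3]{mj} is the only earlier one we know of. It has three ingredients. The first is the theorem of Bodlaender et al.\ \cite{bdfhw} that the longest common subsequence problem, parameterized by the number of words and the alphabet size, is hard for every class of the W-hierarchy. The second is an automaton that guesses a common subsequence in rounds, while it reads many copies of the given words. This automaton labels states by sets of letters, and the third ingredient is a translation that removes such labels. For the alphabet $\{0,1\}$, \cite{mj} derives (b) under the stronger assumption $\FPT\neq\W[1]$, using a further theorem of Pietrzak \cite{pietrzak}. We use none of these results.

\subsection{The lower bound and weighted satisfiability}\label{sec:wsat}

Let $C$ be a Boolean circuit with input gates $Y_1,\ldots,Y_n$. A set $S\subseteq\{1,\ldots,n\}$ \emph{satisfies}~$C$ if $C$ outputs 1 when exactly the $Y_v$ with $v\in S$ are set to 1.

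\medskip
\fbox{\begin{tabular}{ll}
$p$-\textsc{WSat}&\\
\emph{Input:}& a Boolean circuit $C$ and $k\in\N$.\\
\emph{Parameter:}& $k$.\\
\emph{Problem:}& does some set of size $k$ satisfy $C$?
\end{tabular}}
\medskip

\noindent Instances with $k=0$ or $k>n$ are decidable in polynomial time, so we always assume $1\le k\le n$.

We recall the definitions of the classes from \cite{df}; see also \cite{fg}. The class $\WP$ consists of the problems that are fpt-reducible to $p$-\textsc{WSat}. For $\WSAT$ one restricts $C$ to formulas. For the class $\W[i]$ of the W-hierarchy one restricts $C$ to circuits of constant depth with at most $i$ gates of fan-in greater than two on each path. Circuits of constant depth unfold to formulas of polynomial size, so
$$\FPT\subseteq\W[1]\subseteq\W[2]\subseteq\cdots\subseteq\WSAT\subseteq\WP.$$
In particular, the assumption of Theorem~\ref{thm:mj} implies $\FPT\neq\WSAT$, which in turn implies $\FPT\neq\WP$.

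To present a set of size $k$ to a circuit as $k$ binary numbers is the well-known ``$k\cdot\log n$ trick'' of Abrahamson, Downey and Fellows \cite{adf}; see \cite[Theorem 3.6]{dt}. Our proof is this trick, carried out by stopwatches.

\subsection{Hardness of model-checking: summary}

Our main result contains Theorem~\ref{thm:mj}.

\begin{theorem}\label{thm:main}
Assume $\FPT\neq\WP$. Then statements (a) and (b) of Theorem~\ref{thm:mj} hold. They hold even for inputs where the alphabet has one letter, all actions of $\A$ are trivial, and $|w|=t_\A\ge 1$.
\end{theorem}

Adding an unused letter gives the result of \cite{mj} for the alphabet $\{0,1\}$ as well.

The proof uses one large guard. This is permitted by the definitions of \cite{mj}, but the automata in the original reduction have only small guards. To show that a direct proof is possible in that setting too, we consider \emph{elementary} automata, whose guards make at most $c_\A$ comparisons and whose actions only set, copy and increment values (Definition~\ref{def:elem}).

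\begin{theorem}\label{thm:small}
Assume $\FPT\neq\WSAT$. Then statements (a) and (b) of Theorem~\ref{thm:mj} hold even for elementary automata over the alphabet $\{0,1\}$.
\end{theorem}

\section{Stopwatch automata}\label{sec:swa}

Informally, an automaton alternates between waiting and moving. Each time unit spent waiting in a state reads the letter of that state and advances the stopwatches active there. A move takes no time, and it may test and change the stopwatch values. The following are the \emph{specific} stopwatch automata of \cite[Section 3]{mj}.

\begin{definition}
A \emph{stopwatch automaton} $\A$ consists of
\begin{enumerate}\itemsep=0pt
\item[--] a finite set $Q$ of \emph{states}, among them $\start$ and $\accept$;
\item[--] a finite \emph{alphabet} $\Sigma$ and a \emph{label} $\lambda(q)\in\Sigma$ for each state $q$;
\item[--] a finite set $X$ of \emph{stopwatches}, each $x\in X$ with a \emph{bound} $\beta(x)\in\N$ and a set of states in which it is \emph{active};
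\item[--] a finite set $\Delta$ of \emph{transitions} $(q,g,\alpha,q')$ with $q,q'\in Q$, \emph{guard} $g$ and \emph{action} $\alpha$.
\end{enumerate}
An \emph{assignment} gives each $x\in X$ a value in $\{0,\ldots,\beta(x)\}$, written in binary. A guard is a Boolean circuit that accepts or rejects assignments. An action is a Boolean circuit that maps assignments to assignments, with values cut off at their bounds. The \emph{trivial} guard accepts everything, and the \emph{trivial} action is the identity. We let $\|\A\|$ be the length of a binary encoding of $\A$, and set $c_\A:=|X|$ and $t_\A:=\max_{x\in X}\beta(x)$.
\end{definition}

\begin{definition}
A \emph{node} is a pair $(q,\xi)$ of a state and an assignment. If $q\neq\accept$, there are two kinds of steps from $(q,\xi)$:
\begin{enumerate}\itemsep=0pt
\item[--] \emph{wait} for $s\ge 1$ time units: this reads $\lambda(q)^s$, keeps the state, and changes the value of each $x$ active in $q$ to $\min\{\xi(x)+s,\beta(x)\}$;
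\item[--] \emph{take} a transition $(q,g,\alpha,q')$ such that $g$ accepts $\xi$: this reads nothing and leads to $(q',\alpha(\xi))$.
\end{enumerate}
A \emph{computation} is a finite sequence of consecutive steps that begins in $\start$ with all values 0. The automaton \emph{accepts} $w$ if some computation reads $w$ and ends in $\accept$.
\end{definition}

Guards and actions that we do not mention are trivial.

\section{A stopwatch automaton for weighted satisfiability}\label{sec:main}

Let $(C,k)$ be an instance of $p$-\textsc{WSat}, where $C$ has $n$ input gates. The automaton $\A(C,k)$ has alphabet $\{a\}$ and is the path
$$
\start=q_0\longrightarrow q_1\longrightarrow\cdots\longrightarrow q_k\stackrel{g}{\longrightarrow}\accept.
$$
It has stopwatches $x_1,\ldots,x_k$ with bound $n$, and $x_i$ is active exactly in $q_0,\ldots,q_{i-1}$. Its only non-trivial guard $g$ checks that
$$
0<x_1<\cdots<x_k\quad\text{and}\quad\{x_1,\ldots,x_k\}\text{ satisfies }C.
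$$
A circuit for the second condition is obtained from $C$ by feeding each input gate $Y_v$ with the truth value of $x_1=v\vee\cdots\vee x_k=v$. Hence $\A(C,k)$ is computable in polynomial time.

\begin{lemma}\label{lem:main}
$\A(C,k)$ accepts $a^n$ if and only if some set of size $k$ satisfies $C$.
\end{lemma}

\begin{proof}
A computation that reads $a^n$ and reaches $q_k$ enters $q_1,\ldots,q_k$ at some times
$$0\le s_1\le\cdots\le s_k\le n.$$
Every such sequence of times is possible, because these $k$ transitions have trivial guards and the remaining $n-s_k$ letters can be read in $q_k$. The stopwatch $x_i$ runs from time 0 to time $s_i$ and never again, so its value in $q_k$ is $s_i$. Thus $a^n$ is accepted if and only if $g$ accepts some such $(s_1,\ldots,s_k)$. This says precisely that some $k$-element subset of $\{1,\ldots,n\}$ satisfies $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
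The input $(\A,w):=(\A(C,k),a^n)$ is computable from $(C,k)$ in polynomial time. It has one letter, trivial actions, $c_\A=k$ and $t_\A=|w|=n$. Its parameter in $p$-\textsc{SWA} is $(k+2)+1+k+(k+1)=3k+4$.

By Lemma~\ref{lem:main}, an algorithm violating (a) decides $p$-\textsc{WSat} in time $(f(k)\cdot\|C\|)^{O(1)}$. An algorithm violating (b) decides it in time $f(3k+4)\cdot\|C\|^{O(1)}$ for some computable~$f$. In both cases $p$-\textsc{WSat} is fixed-parameter tractable, so $\FPT=\WP$.
\end{proof}

This completes the proof of the lower bound.

\begin{remark}
The classical stopwatch automata recalled in \cite[Remark 10]{mj} allow as guards only Boolean combinations of tests $x\ge r$ with constant $r$. If $C$ is a formula, then $g$ is such a combination of polynomial size: write $x_i=v$ as $x_i\ge v\wedge\neg(x_i\ge v+1)$, and write $x_i<x_{i+1}$ as $\bigvee_{v\le n}(\neg(x_i\ge v)\wedge x_{i+1}\ge v)$. So, assuming $\FPT\neq\WSAT$, the conclusion of Theorem~\ref{thm:main} also holds for guards in this format.
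\end{remark}

\section{A variation with small guards}\label{sec:small}

\begin{definition}\label{def:elem}
A stopwatch automaton $\A$ is \emph{elementary} if every guard is a Boolean combination of at most $c_\A$ comparisons ($=$, $<$, $\le$) between stopwatches and constants, and every action is a list of at most $c_\A$ instructions $z:=r$, $z:=z'$ or $z:=z+1$, for $z,z'\in X$ and $r\in\N$, executed in order.
\end{definition}

To prove Theorem~\ref{thm:small} we move the formula from the guard into the word. We view the formula as a series-parallel network, an idea that goes back to Shannon \cite{shannon}, and let the word list the edges of the network. Running a few guessed numbers against a long list of tests is also the principle of the checking counter machines of Bodlaender et al.\ \cite{bgns}.

\subsection{The word}

Let $F$ be a formula in the variables $Y_1,\ldots,Y_n$. We can assume it is built from literals by binary $\wedge$ and $\vee$. An \emph{edge} from $u$ to $u'$ is a triple $(u,\ell,u')$ of a literal $\ell$ and positive integers $u,u'$, called \emph{vertices}. Define lists of edges recursively, with juxtaposition for concatenation:
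\begin{align*}
E(\ell,u,u')&:=(u,\ell,u'),\\
E(G\vee H,u,u')&:=E(G,u,u')\ E(H,u,u'),\\
E(G\wedge H,u,u')&:=E(G,u,z)\ E(H,z,u').
\end{align*}
Here $z$ is the least vertex not yet used anywhere in the construction. Let $E:=E(F,1,2)$. If $F$ has $m$ occurrences of literals, then $E$ has $m$ edges and its vertices are at most $m+1$. For $S\subseteq\{1,\ldots,n\}$, an \emph{$S$-walk} in a list of edges is a subsequence that forms a walk and whose literals are all satisfied by $S$.

\begin{lemma}\label{lem:walk}
$S$ satisfies $F$ if and only if $E$ contains an $S$-walk from $1$ to $2$.
\end{lemma}

\begin{proof}
We show by induction that $S$ satisfies a subformula if and only if its list $E(\cdot,u,u')$ contains an $S$-walk from $u$ to $u'$. This is clear for literals. For $G\vee H$, the two sublists share only the vertices $u$ and $u'$, and none of their edges enters $u$ or leaves $u'$. So a walk from $u$ to $u'$ lies within one sublist. For $G\wedge H$, the two sublists share only $z$. So the $S$-walks from $u$ to $u'$ are exactly the concatenations of an $S$-walk from $u$ to $z$ in the first sublist and one from $z$ to $u'$ in the second.
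\end{proof}

The word $w\in\{0,1\}^*$ is obtained from $E$ by writing
$$
0^u\,1^v\,0^{u'}\,1\quad\text{for }(u,Y_v,u'),\qquad 0^u\,1^v\,0^{u'}\,11\quad\text{for }(u,\neg Y_v,u').
$$
Thus each edge contributes four maximal blocks of equal letters.

\subsection{The automaton}

The automaton $\A$ first guesses a set $S$. It then reads the edges and decides for each whether to skip it or to walk along it.

The states are $\start,r_1,r_2,r_3,r_4,\accept$. The states $r_1,r_3$ have label 0 and the others have label 1. The stopwatches $x_1,\ldots,x_k$ and $p$ are nowhere active; they hold $S$ and the current vertex. For $j=1,\ldots,4$, a stopwatch $y_j$ is active exactly in $r_j$. All bounds are $n+|w|$. The transitions are as follows, where \emph{reset} abbreviates $y_1:=0;\ldots;y_4:=0$.
$$
\begin{array}{l|l|l}
\textit{transition}&\textit{guard}&\textit{action}\\\hline
\start\to\start\quad(1\le i\le k)&&x_i:=x_i+1\\
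\start\to r_1&0<x_1<\cdots<x_k\le n&p:=1\\
r_j\to r_{j+1}\quad(1\le j\le 3)&y_j>0&\\
r_4\to r_1\quad(\textit{skip})&y_4>0&\textit{reset}\\
r_4\to r_1\quad(\textit{walk})&y_4>0\wedge p=y_1\wedge\big(y_4=1\leftrightarrow\bigvee_i x_i=y_2\big)&p:=y_3;\ \textit{reset}\\
r_1\to\accept&p=2&
\end{array}
$$

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Consider the computations that read $w$ and end in $\accept$. As $w$ begins with 0, they spend no time in $\start$. The loops there can produce any $k$-element subset $S=\{x_1,\ldots,x_k\}$ of $\{1,\ldots,n\}$. The guard into $r_1$ admits nothing else, and $S$ does not change afterwards.

As $w$ ends with 1, the last visit to $r_1$ takes no time. Every other visit to some $r_j$ begins with $y_j=0$ and ends with $y_j>0$, so it takes positive time. Since the labels alternate, these visits read exactly the maximal blocks of $w$. Hence the cycle $r_1,\ldots,r_4$ is traversed once for each edge $(u,\ell,u')$ of $E$. On leaving $r_4$ we have $y_1=u$ and $y_3=u'$, the variable of $\ell$ has index $y_2$, and $y_4=1$ if and only if $\ell$ is positive.

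At that point \emph{skip} is always enabled and keeps $p$. The transition \emph{walk} is enabled if and only if $p=u$ and $S$ satisfies $\ell$, and it sets $p$ to $u'$. So $p$ can end with value 2 if and only if $E$ contains an $S$-walk from 1 to 2. By Lemma~\ref{lem:walk}, $\A$ accepts $w$ if and only if some set of size $k$ satisfies $F$.

The automaton is elementary with $c_\A=k+5$, and it has 6 states and $k+7$ transitions. The pair $(\A,w)$ is computable from $(F,k)$ in polynomial time, and $t_\A=n+|w|$. As in Section~\ref{sec:main}, an algorithm violating (a) or (b) therefore makes $p$-\textsc{WSat} for formulas fixed-parameter tractable, so $\FPT=\WSAT$.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{The upper bound} Let $B_\A:=\prod_{x\in X}(\beta(x)+1)\le(t_\A+1)^{c_\A}$ be the number of assignments. The lower bound complements the model-checker of \cite[Theorem 20]{mj}, which takes time $O(\|\A\|^2\cdot B_\A\cdot|w|)$ on non-empty words. For completeness we derive this bound too. The argument is essentially that of \cite{mj}, phrased in terms of finite automata.

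\begin{proposition}
A random access machine can decide whether $\A$ accepts $w$ in time $O\big(\|\A\|\cdot B_\A\cdot(\|\A\|+|w|)\big)$.
\end{proposition}

\begin{proof}
Every wait splits into waits of one time unit. So the nodes of $\A$ are the states of an equivalent nondeterministic finite automaton, with unit waits as letter moves and transitions as $\varepsilon$-moves. It has $O(\|\A\|\cdot B_\A)$ states and moves, and each candidate move is evaluated in time $O(\|\A\|)$. Maintaining the set of states reachable on a prefix of $w$ costs one graph search at the beginning and one per letter.
\end{proof}

\paragraph{The size of the bounds} Since bounds are written in binary, $t_\A$ can be exponential in $\|\A\|$. For statement (a) it matters that our reductions keep $t_\A$ polynomial. If one wants only (b), then exponential bounds are allowed, and the standard argument for succinctly presented graphs (cf.\ \cite{py}) determines exactly which assumption is needed.

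\begin{proposition}
$p$-\textsc{SWA} is fixed-parameter tractable if and only if $\PTIME=\PSPACE$.
\end{proposition}

\begin{proof}
A computation can be guessed step by step, storing only a node and a position in $w$. By Savitch's theorem that nondeterministic polynomial space equals $\PSPACE$ \cite{savitch}, acceptance is in $\PSPACE$. This gives the implication from right to left.

Conversely, fix a deterministic polynomial space machine. Given an input for it, code its configurations by numbers below $2^m$, for $m$ polynomial in the input length. Take the alphabet $\{a\}$, states $\start,\mathit{run},\accept$, and one nowhere active stopwatch $x$ with bound $2^m-1$. A transition from $\start$ to $\mathit{run}$ sets $x$ to the initial configuration. A loop at $\mathit{run}$ replaces $x$ by its successor configuration. A transition from $\mathit{run}$ to $\accept$ checks that $x$ is accepting. The circuits for these tasks are computable in polynomial time, and the automaton accepts the word $a$ if and only if the machine accepts its input. The parameter is always 8, so an fpt algorithm for $p$-\textsc{SWA} decides the language of the machine in polynomial time.
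\end{proof}

Because its bound is exponential, this last construction does not give statement (a). That statement is supplied by the path automaton of Section~\ref{sec:main}.

\begin{thebibliography}{99}\itemsep=0pt

\bibitem{adf} K.~A. Abrahamson, R.~G. Downey and M.~R. Fellows. Fixed-parameter tractability and completeness IV: On completeness for W[P] and PSPACE analogues. \emph{Annals of Pure and Applied Logic} 73(3):235--276, 1995.

\bibitem{bdfhw} H.~L. Bodlaender, R.~G. Downey, M.~R. Fellows, M.~T. Hallett and H.~T. Wareham. Parameterized complexity analysis in computational biology. \emph{Computer Applications in the Biosciences} 11(1):49--57, 1995.

\bibitem{bgns} H.~L. Bodlaender, C.~Groenland, J.~Nederlof and C.~M.~F. Swennenhuis. Parameterized problems complete for nondeterministic FPT time and logarithmic space. arXiv:2105.14882, 2021.

\bibitem{df} R.~G. Downey and M.~R. Fellows. \emph{Parameterized Complexity}. Springer, 1999.

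\bibitem{dt} R.~G. Downey and D.~M. Thilikos. Confronting intractability via parameters. arXiv:1106.3161, 2011.

\bibitem{reg} European Parliament and Council. Regulation (EC) No 561/2006 of 15 March 2006 on the harmonisation of certain social legislation relating to road transport.

\bibitem{fg} J.~Flum and M.~Grohe. \emph{Parameterized Complexity Theory}. Springer, 2006.

\bibitem{mj} M.~M\"uller and J.~J. Joosten. Model-checking in the foundations of algorithmic law and the case of Regulation 561. arXiv:2307.05658, 2023.

\bibitem{py} C.~H. Papadimitriou and M.~Yannakakis. A note on succinct representations of graphs. \emph{Information and Control} 71(3):181--185, 1986.

\bibitem{pietrzak} K.~Pietrzak. On the parameterized complexity of the fixed alphabet shortest common supersequence and longest common subsequence problems. \emph{Journal of Computer and System Sciences} 67(4):757--771, 2003.

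\bibitem{savitch} W.~J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences} 4(2):177--192, 1970.

\bibitem{shannon} C.~E. Shannon. A symbolic analysis of relay and switching circuits. \emph{Transactions of the American Institute of Electrical Engineers} 57(12):713--723, 1938.

\end{thebibliography}

\end{document}
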